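# A LAVRENTIEV GAP IN THE ERGODIC CONTROL OF ASYMPTOTICALLY FLAT DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We show that asymptotic flatness of a degenerate diffusion does not make regular feedback nearly optimal for the ergodic cost. For every concave modulus of continuity $m$ weaker than the Lipschitz one, we construct an asymptotically flat planar diffusion, with drift of modulus $m$, for which every stationary Markov control of modulus $o(m)$ loses a fixed amount from every initial state. In this example, controls of modulus $O(m)$ have nearly optimal stationary solutions. For asymptotically flat diffusions with Lipschitz data there is no such gap: Lipschitz relaxed Markov controls are nearly optimal from almost every initial state, with an error bound whose constant is best possible.

## 1. INTRODUCTION

We consider a possibly degenerate controlled diffusion

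$$dX(t)=b(X(t),u(t))\,dt+\sigma(X(t))\,dW(t)$$

in $\mathbb R^d$, with the cost

$$\limsup_{T\to\infty}\frac1T E\int_0^T c(X(t),u(t))\,dt .$$

Basak, Borkar and Ghosh [2] assume Lipschitz data and a stability condition which makes the flow *asymptotically flat*: two solutions driven by the same control and noise approach each other exponentially fast. They prove that a single control is optimal for all initial laws. That control is read off an auxiliary stationary solution and need not be a function of the current state. We ask how far this result extends to controls $u(X(t))$ with some regularity, if a small loss is allowed.

Our main result concerns the system

$$\begin{aligned}dX_1&=[-(X_1-u)-5X_2]\,dt+\tfrac12X_2\,dW_1,\\ dX_2&=[5(X_1-u)-X_2-h(X_2)]\,dt+\tfrac12X_2\,dW_2,\end{aligned}\tag{1.1}$$

with $|u|\le1$, $c=-|x|$ and $h(t)=\operatorname{sgn}(t)\,m(|t|)$. Here $m\le1$ is a concave modulus with $m(r)/r\to\infty$ as $r\to0$. This system satisfies all the assumptions of [2] except the Lipschitz continuity of the drift. A periodic control has cost below $-2$. Yet every Markov control of modulus $o(m)$ has cost at least $-1$ from *every* initial state, and so does no better than a constant control. By analogy with the calculus of variations, we call this a Lavrentiev gap.

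The example is sharp in two respects. Its gap closes, for stationary solutions, at controls of modulus $O(m)$. Also, no such example exists under the full assumptions of [2]. There we construct a relaxed Markov control with Lipschitz seminorm at most $K$ which loses at most $\Lambda\kappa/K$ from almost every initial state, where $\Lambda$ and $\kappa$ are explicit. The constant cannot be lowered, and "almost every" cannot be replaced by "every".

For nondegenerate diffusions, near optimality of Lipschitz Markov controls is proved by Pradhan and Yüksel [9]. For degenerate diffusions, nearly optimal Markov controls on a finite horizon are studied in [7, Chapter 5]. The ergodic problem for flat diffusions is developed in [1, Section 7.3] and by Suresh Kumar and Desai [12], who approximate it by nondegenerate problems. We know of no earlier example of a gap under asymptotic flatness.

Topological obstructions to continuous feedback are classical [4]. Our control for Lipschitz data is a smoothed form of the inf-convolution feedback of [5], and the use of volume to handle almost every initial state goes back to Rantzer [11].

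Section 2 contains the assumptions and the example. The gap is proved in Section 3. Section 4 treats Lipschitz drifts, and Section 5 contains the remaining sharpness results.

## 2. NOTATION AND PRELIMINARIES

Let $V$ be a compact metric space and $U=\mathcal P(V)$. For a function $f$ on $\mathbb R^d\times V$, put $\bar f(x,u)=\int f(x,v)\,u(dv)$. An admissible control is a $U$-valued process, progressively measurable for a filtration in which $W$ is a Wiener process. The state equation is

$$dX(t)=\bar b(X(t),u(t))\,dt+\sigma(X(t))\,dW(t).\tag{2.1}$$

The functions $b$ and $c$ are continuous, and $b$ has linear growth. Matrices carry the Hilbert–Schmidt norm, and $\sigma_k$ is the $k$th column of $\sigma$. After a linear change of coordinates, the assumptions of [2] are as follows.

**(A1)** (i) $b$ is Lipschitz in $x$, uniformly in $v$. (ii) $\sigma$ is Lipschitz, with constant $C_2$.

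**(A2)** $|c(x,v)-c(y,v)|\le C_3|x-y|$ for some $C_3>0$.

**(A3)** There is $\alpha>0$ such that, with $z=x-y\ne0$ and $\Sigma=\sigma(x)-\sigma(y)$,

$$2z'(b(x,v)-b(y,v))+|\Sigma|^2-\frac{|\Sigma'z|^2}{|z|^2}\le-\alpha|z|^2 .$$

We always assume (A1)(ii), (A2) and (A3), and put

$$\Lambda=2C_3/\alpha .$$

By (A3), $z'(b(x,v)-b(y,v))\le0$. Hence (2.1) has a unique strong solution for each admissible control, even without (A1)(i) [10, Theorem 3.1.1]. Flatness does not need (A1)(i) either, as the following variant of [2, Lemma 2.1] shows.

**Lemma 2.1.** Let $Y$ solve (2.1). Let $X$ solve it with the same control and noise, and with an additional adapted drift bounded by $\eta$. Then

$$E|X(t)-Y(t)|+\frac\alpha2E\int_0^t|X(s)-Y(s)|\,ds\le E|X(0)-Y(0)|+\eta t .$$

**Proof.** Put $z=X-Y$ and let $\theta>0$. By Itô's formula and (A3), the drift of $(\theta^2+|z|^2)^{1/2}$ is at most

$$-\frac\alpha2\,\frac{|z|^2}{(\theta^2+|z|^2)^{1/2}}+\eta+\frac{C_2^2\theta}2 .$$

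Localize, take expectations and let $\theta\to0$, using Fatou's lemma. ∎

Thus the ergodic cost of a given admissible control process does not depend on the initial state. Let $\rho^*$ be its infimum over such processes. The lemma also shows that changing the drift by at most $\eta$ changes $\rho^*$ by at most $\Lambda\eta$.

We use the following result from [2, Lemma 2.2 and Theorems 3.1, 4.1–4.3]. The Lipschitz constant is the one given by the proof of Theorem 4.1 there.

**Theorem 2.1.** Assume (A1)–(A3). Then $\sup_tE|X(t)|<\infty$ for each admissible control and initial state. Moreover, there are a stationary solution $(Y,u^*)$ of (2.1) with $E|Y(0)|<\infty$, and a $\Lambda$-Lipschitz function $\phi$, such that

$$\phi(Y(t))+\int_0^t\big(\bar c(Y(s),u^*(s))-\rho^*\big)\,ds\tag{2.2}$$

is a martingale.

A *Markov control* will mean a continuous map $u:\mathbb R^d\to U$. The closed loop equation, obtained by putting $u(t)=u(X(t))$ in (2.1), has weak solutions. They need not be unique.

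A *modulus* is a continuous, concave, nondecreasing function $m:[0,\infty)\to[0,1]$ which vanishes only at $0$ and is $C^1$ on $(0,\infty)$. The last requirement is harmless, since $\int_0^1m(\theta r)\,d\theta$ satisfies it and lies between $m(r)/2$ and $m(r)$. Moduli are compared as $r\to0$.

**Example.** Identify $\mathbb R^2$ with $\mathbb C$. Let $m$ be a modulus, $h(t)=\operatorname{sgn}(t)\,m(|t|)$, $a=-1+5i$, $V=[-1,1]$, and

$$b(x,v)=a(x-v)-ih(x_2),\qquad\sigma(x)=\tfrac12x_2I,\qquad c(x,v)=-|x|.\tag{2.3}$$

This is (1.1). Since $h$ is nondecreasing, $2z'(b(x,v)-b(y,v))\le-2|z|^2$. Also $|\Sigma|^2\le|z|^2/2$. Hence (A1)(ii), (A2) and (A3) hold, with $\alpha=3/2$. The drift has modulus of continuity $O(m)$. A Markov control acts only through its mean $\bar v(x)=\int v\,u(x)(dv)$.

**Lemma 2.2.** Consider the planar equation

$$dX=[(-1+i\omega)X+F(X)]\,dt+\sigma(X)\,dW,$$

where $\omega\in\mathbb R$, $F$ is continuous, $|F|\le M$ and $|\sigma(x)|\le|x|$. Let $L$ be its generator. For each weak solution with $E|X(0)|^2<\infty$ there is a probability measure $\nu$ such that

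$$\int Lf\,d\nu=0\quad\text{for all }f\in C_c^\infty(\mathbb R^2),\tag{2.4}$$

$$\int|x|^2d\nu\le4M^2,\qquad\limsup_{T\to\infty}\frac1T\int_0^TE|X(t)|\,dt=\int|x|\,d\nu .$$

**Proof.** We have $L|x|^2\le2M^2-|x|^2/2$. Hence $E|X(t)|^2$ is bounded, with upper limit at most $4M^2$. Take a weak limit point $\nu$ of the time averages of the laws of $X(t)$, along times realizing the upper limit in the statement. First moments converge by uniform integrability, and (2.4) follows from Itô's formula. ∎

Conversely, by Echeverría's theorem [6, Theorem 4.9.17], every probability measure satisfying (2.4) is the marginal law of a stationary weak solution.

## 3. THE GAP

**Theorem 3.1.** Let $m$ be a modulus with $m(r)/r\to\infty$, and consider (2.3).

(i) $\rho^*<-2$.

(ii) Let $u$ be a Markov control whose mean $\bar v$ has modulus of continuity $o(m)$ on $[-4,4]^2$. Then every weak solution of the closed loop equation with $E|X(0)|^2<\infty$ satisfies

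$$\liminf_{T\to\infty}\frac1TE\int_0^T\bar c(X(t),u(X(t)))\,dt\ge-1 .$$

The value $-1$ is the cost of the constant control $1$, under which $(1,0)$ is a rest point.

**Proof.** (i) Use the control $v(t)=\operatorname{sgn}\cos5t$. The function $y(t)=e^{-5it}EX(t)$ satisfies

$$\dot y=-y-ae^{-5it}v(t)-ie^{-5it}Eh(X_2(t)),$$

so it is bounded. The time average of $e^{-5it}v(t)$ is $2/\pi$, and $|h|\le1$. Averaging the equation and using $E|X(t)|\ge|y(t)|$, we get

$$\liminf_{T\to\infty}\frac1T\int_0^TE|X(t)|\,dt\ge\frac{2\sqrt{26}}\pi-1>2.\tag{3.1}$$

(ii) Put $g(x)=x_1-\bar v(x)$ and $g_0(t)=g(t,0)$. Writing $h$ for $h(x_2)$, the closed loop generator is

$$L=(-g-5x_2)\,\partial_1+(5g-x_2-h)\,\partial_2+\tfrac18x_2^2\,\Delta .$$

By Lemma 2.2, it suffices to show that every probability measure $\nu$ satisfying (2.4) is carried by $[-1,1]\times\{0\}$. We build from the control a Liapunov function near the line $\ell=\{x_2=0\}$, and then use ellipticity off $\ell$. Below, $C$ denotes absolute constants.

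*Step 1: the Liapunov function.* Since $t-1\le g_0(t)\le t+1$, a primitive $G$ of $g_0$ attains its minimum at some $t_0\in[-1,1]$. Normalize it by $G(t_0)=0$. Then $G\ge0$, and $G(t)\ge\frac12$ for $|t|\ge2$. Fix a smooth even probability density $\zeta$ supported in $[-1,1]$, and set

$$\tilde G(x)=\int G(x_1+\lambda x_2)\zeta(\lambda)\,d\lambda,\qquad H(t)=\int_0^th(s)\,ds,\qquad w(x)=25\,\tilde G(x)+H(x_2).$$

The function $w$ is $C^1$ on $\mathbb R^2$ and $C^2$ off $\ell$. For $0<r\le1$ we have $0<H(r)\le1$. Hence the open set $D=\{w<H(r)\}$ contains $(t_0,0)$ and lies in $R=[-3,3]\times[-r,r]$.

Let $m_g$ be the modulus of continuity of $g$ on $[-4,4]^2$. Our assumptions give

$$m_g(s)+s=o(m(s))\quad\text{as }s\to0.\tag{3.2}$$

We have

$$\nabla\tilde G(x)=\int g_0(x_1+\lambda x_2)\,(1,\lambda)\,\zeta(\lambda)\,d\lambda .$$

As $\zeta$ is even, it follows that

$$|\nabla\tilde G(x)-(g(x),0)|\le3\,m_g(|x_2|)\quad\text{on }R.\tag{3.3}$$

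Off $\ell$, each component of $\nabla\tilde G$ has the form $\int g_0(t)\,|x_2|^{-1}\chi((t-x_1)/x_2)\,dt$, with $\chi$ smooth and supported in $[-1,1]$. An $x$-derivative of this kernel has integral zero in $t$, and $L^1$ norm at most $C/|x_2|$. Subtracting $g_0(x_1)$ from $g_0(t)$, we obtain $|D^2\tilde G|\le Cm_g(|x_2|)/|x_2|$. Concavity gives $0\le h'(t)\le h(t)/t$. Therefore

$$x_2^2\,|D^2w|\le C|x_2|\big(m_g(|x_2|)+|h|\big)\quad\text{on }R\setminus\ell.\tag{3.4}$$

Given $\varepsilon\in(0,1)$, use (3.2) to choose $r$ so that $m_g(|x_2|)+|x_2|\le\varepsilon|h|$ on $R$. There $\nabla w$ differs from $(25g,h)$ by at most $C\varepsilon|h|$, by (3.3). The drift differs from $(-g,5g-h)$ by at most the same amount. Interpret the second order term of $L$ as zero on $\ell$. Then, by (3.4),

$$Lw\le-25g^2+5gh-h^2+C\varepsilon(g^2+h^2).$$

Since $5gh\le\frac12(25g^2+h^2)$, we can fix $\varepsilon$ and $r$ so that

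$$Lw\le-\tfrac14(g^2+h^2)\quad\text{on }R.\tag{3.5}$$

*Step 2: $\nu(D\setminus\ell)=0$.* Let $\Phi(s)=-((H(r)-s)^+)^3$ and $f=\Phi(w)$. Then $f\in C^1_c(\mathbb R^2)$, $f$ is $C^2$ off $\ell$, and $x_2^2|D^2f|$ is bounded there.

We check that (2.4) holds for $f$. Let $f_\delta$ be its mollification at scale $\delta$. If $|x_2|\le2\delta$, then $x_2^2|D^2f_\delta|\le C\delta\|\nabla f\|_\infty$. If $|x_2|>2\delta$, then

$$x_2^2|D^2f_\delta(x)|\le4\sup_{y\notin\ell}y_2^2|D^2f(y)|.$$

Thus $Lf_\delta\to Lf$ boundedly and pointwise, as required.

The function $\Phi$ is concave and nondecreasing, so (3.5) gives

$$0=\int Lf\,d\nu\le-\frac14\int_D\Phi'(w)\,(g^2+h^2)\,d\nu .$$

The integrand on the right is strictly positive on $D\setminus\ell$, which therefore has measure zero.

*Step 3: conclusion.* We use the following consequence of the regularity theorem and Harnack inequality in [3, Section 2]. On a connected open set where the diffusion matrix is smooth and positive definite and the drift is locally bounded, a nonnegative solution of (2.4) has a continuous density, which is either everywhere positive or identically zero.

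This applies to each of the two open half-planes bounded by $\ell$. The open set $D$ meets both. By Step 2, $\nu$ vanishes on both, so it is carried by $\ell$.

Finally, apply (2.4) to a test function equal to $x_2\psi(x_1)$ near $\ell$, where $\psi\in C_c^\infty(\mathbb R)$. This gives $\int g\,\psi(x_1)\,d\nu=0$. Hence $x_1=\bar v(x)\in[-1,1]$ for $\nu$-almost every $x$. ∎

**Corollary 3.1.** In each of the following cases there is a planar problem satisfying (A1)(ii), (A2) and (A3) in which all Markov controls of the stated class have cost greater than $\rho^*+1$ from every initial state.

(i) The drift is log-Lipschitz, and the controls are locally Lipschitz.

(ii) The drift is locally Hölder with a given exponent $\theta\in(0,1)$, and the controls are locally Hölder with any exponent greater than $\theta$.

(iii) The drift is uniformly continuous, and the controls are locally Hölder with any exponent.

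Here the regularity of a control refers to its mean.

**Proof.** Take $m(r)$ equal, near $0$, to $r\log(1/r)$, $r^\theta$ and $1/\log(1/r)$, respectively. ∎

**Remark 3.1.** The gap occurs in every dimension $d\ge2$. Add coordinates with $dX_j=-X_j\,dt$. The measure $\nu$ obtained as in Lemma 2.2 is then carried by the original plane, where the proof applies unchanged.

## 4. LIPSCHITZ DRIFT

In this section (A1)–(A3) hold. We measure the contraction of volume by the finite constant

$$\kappa=\sup_{v\in V}\ \operatorname*{ess\,sup}_{x}\Big(-\operatorname{div}_xb(x,v)+\frac12\sum_k|D\sigma_k(x)|^2\Big).$$

We say that a Markov control $u$ has *gain at most $K$* if, for each finite Borel partition $(A_j)$ of $V$, the functions $p_j(x)=u(x)(A_j)$ are Lipschitz and $\sum_j|\nabla p_j|\le K$ almost everywhere.

Let $f:V\to\mathbb R^d$ be Borel with $|f|\le1$. Approximation by simple functions shows that, for such a control, the field $x\mapsto\int f\,du(x)$ is $K$-Lipschitz and has divergence at most $K$. In particular the closed loop drift is locally Lipschitz, and the closed loop equation has a unique strong solution.

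The perturbation $\beta$ in the next theorem will be needed in Section 5.

**Theorem 4.1.** Assume (A1)–(A3). For each $K>0$ there is a Markov control $u_K$ of gain at most $K$ whose ergodic cost is at most

$$\rho^*+\Lambda\kappa/K$$

from Lebesgue almost every initial state. If a bounded, Lipschitz, divergence free field $\beta(x)$ is added to the drift, the same control has cost at most

$$\gamma:=\rho^*+\Lambda\kappa/K+\Lambda\|\beta\|_\infty$$

from almost every initial state. Here $\rho^*$ is the value of the unperturbed problem.

**Proof.** *Step 1: the control.* Take $(Y,u^*)$ and $\phi$ from Theorem 2.1, and let $\varepsilon=\Lambda/K$. Define

$$\Psi(x,y)=\Lambda|x-y|+\phi(y),\qquad Z(x)=Ee^{-\Psi(x,Y(0))/\varepsilon},\qquad q(x,y)=\frac{e^{-\Psi(x,y)/\varepsilon}}{Z(x)} .$$

Since $\Psi(x,y)\ge\phi(x)$, we have $0<Z\le e^{-\phi/\varepsilon}$. For the same reason $q(x,\cdot)$ is bounded and Lipschitz, locally uniformly in $x$.

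Let $P^x$ be the probability measure with density $q(x,Y(0))$, and $E^x$ its expectation. The density is bounded and known at time $0$. So under $P^x$ the process $W$ is still a Wiener process, and (2.2) is still a martingale. Put

$$u_K(x)=E^x[u^*(0)].$$

The functions $u_K(\cdot)(A)$ are locally Lipschitz. If $x$ is not an atom of the law of $Y(0)$, we may differentiate under the expectation, and

$$\nabla_xq(x,Y(0))=-Kq(x,Y(0))\,(\xi-E^x\xi),\qquad\xi=\frac{x-Y(0)}{|x-Y(0)|}.$$

Hence $\sum_j|\nabla p_j(x)|\le KE^x|\xi-E^x\xi|\le K$, by the Cauchy–Schwarz inequality. So $u_K$ has gain at most $K$.

*Step 2: an inequality over one time step.* Let $X^x$ start from $x$ and solve the equation with drift $b+\beta$, control $u^*$ and noise $W$. For $\tau>0$ and continuous $f$ of linear growth, set

$$S_\tau f(x)=E^x\Big[\int_0^\tau\big(\bar c(X^x(s),u^*(s))-\gamma\big)\,ds+f(X^x(\tau))\Big].$$

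This function is again continuous and of linear growth. We claim that

$$\int e^{S_\tau f/\varepsilon}Z\,dx\le\int e^{f/\varepsilon}Z\,dx.\tag{4.1}$$

Apply Lemma 2.1 under $P^x$ and multiply by $\Lambda$. Using (A2) and the martingale (2.2), we obtain

$$E^x\big[\Psi(x,Y(0))-\Psi(X^x(\tau),Y(\tau))\big]\ge E^x\int_0^\tau\big(\bar c(X^x(s),u^*(s))-\gamma\big)\,ds+\varepsilon\kappa\tau.\tag{4.2}$$

Mollify $b$, $\beta$ and $\sigma$ in $x$ at scale $1/n$, and call the resulting solution $X_n^x$. Then $X_n^x(\tau)\to X^x(\tau)$ in $L^2(P^x)$. The mollified coefficients are adapted and have bounded $x$-derivatives of each positive order. Hence $x\mapsto X_n^x(\tau)$ is almost surely a diffeomorphism [8, Section 4.6].

Let $J_n(x)$ be its Jacobian determinant. Since the mollification of $\beta$ is divergence free, Itô's formula gives

$$\log J_n(x)=\int_0^\tau\Big(\operatorname{div}\bar b_n-\frac12\sum_k\operatorname{tr}\big[(D\sigma_{n,k})^2\big]\Big)ds+\sum_k\int_0^\tau\operatorname{div}\sigma_{n,k}\,dW_k,$$

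with the integrands evaluated along $(X_n^x,u^*)$. We have $\operatorname{tr}(A^2)\le|A|^2$, and by convexity mollification does not increase $\kappa$. Therefore $E^x\log J_n(x)\ge-\kappa\tau$.

Stationarity of $Y$ and a change of variables now give

$$\begin{aligned}\int e^{f/\varepsilon}Z\,dx&=E\int e^{[f(x)-\Psi(x,Y(\tau))]/\varepsilon}\,dx\\&=\int E^x\exp\Big\{\frac{f(X_n^x(\tau))-\Psi(X_n^x(\tau),Y(\tau))+\Psi(x,Y(0))}\varepsilon+\log J_n(x)\Big\}\,Z(x)\,dx .\end{aligned}$$

Apply Jensen's inequality to $E^x$, let $n\to\infty$ using Fatou's lemma, and insert (4.2). This proves (4.1).

*Step 3: passage to the closed loop.* Fix $x$ and $T$, and let $\tau=T/N$. Construct $(\hat X,\hat u)$, with $\hat X(0)=x$, successively on the intervals $[j\tau,(j+1)\tau]$. Given the past and $\hat X(j\tau)=z$, let it have the law of $(X^z,u^*)$ on $[0,\tau]$ under $P^z$. Then

$$S_\tau^Nf(x)=E\Big[\int_0^T\big(\bar c(\hat X,\hat u)-\gamma\big)\,ds+f(\hat X(T))\Big].$$

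The pair solves the controlled martingale problem with drift $b+\beta$. By linear growth, all moments of $\sup_{t\le T}|\hat X(t)|$ are bounded uniformly in $N$, and the laws of $\hat X$ are tight.

For continuous $F(x,v)$ of linear growth, let

$$r_\tau(z)=\frac1\tau E^z\int_0^\tau\big[\bar F(X^z(s),u^*(s))-\bar F(X^z(s),u_K(X^z(s)))\big]\,ds .$$

Then $|r_\tau(z)|\le C(1+|z|)$ for $\tau\le1$. We show that $r_\tau\to0$ locally uniformly. Since $E^z\sup_{s\le\tau}|X^z(s)-z|^2\le C\tau(1+|z|^2)$, we may replace $X^z(s)$ by $z$. By stationarity, what remains is

$$\frac1\tau\int_0^\tau E\big[\big(q(z,Y(0))-q(z,Y(s))\big)\bar F(z,u^*(s))\big]\,ds .$$

This tends to zero locally uniformly, by the properties of $q$ and the continuity of $Y$. Consequently

$$E\sum_{j<N}\tau\,|r_\tau(\hat X(j\tau))|\to0.\tag{4.3}$$

First take for $F$ the controlled generator applied to a test function. Then (4.3) shows that every weak limit of $\hat X$ solves the closed loop martingale problem for $u_K$, with drift $b+\beta$. That problem has a unique solution $X$. Next take $F=c$. We conclude that

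$$S_\tau^Nf(x)\to f_T(x):=E\Big[\int_0^T\big(\bar c(X,u_K(X))-\gamma\big)\,ds+f(X(T))\ \Big|\ X(0)=x\Big].$$

*Step 4: conclusion.* Choose $f(x)=\phi(x)-|x|$. Iterating (4.1) and using Fatou's lemma, we get, for every $T$,

$$\int e^{f_T/\varepsilon}Z\,dx\le\int e^{-|x|/\varepsilon}\,dx<\infty .$$

Hence $\sum_nn^{-2}e^{f_n(x)/\varepsilon}<\infty$ for almost every $x$. For such $x$ we have $f_n(x)\le2\varepsilon\log n$ for all large $n$. By Theorem 2.1 and Lemma 2.1, $\sup_tE|X(t)|<\infty$. So the terminal term in $f_n(x)$ is bounded, as is the expected cost over any interval of length at most one. Dividing by $n$ shows that the ergodic cost is at most $\gamma$. ∎

**Corollary 4.1.** Let $d\ge2$ and let $m$ be a modulus. Consider all problems which satisfy (A1)(ii), (A2) and (A3), and whose drift has modulus of continuity $O(m)$ in $x$, uniformly in $v$. The following are equivalent.

(i) In each such problem, the infimum of the cost over all Markov controls of finite gain and all initial states is $\rho^*$.

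(ii) $m(r)=O(r)$.

**Proof.** If (ii) holds, the drift is Lipschitz and Theorem 4.1 applies. Otherwise concavity gives $m(r)/r\to\infty$, and we use Theorem 3.1 and Remark 3.1. ∎

## 5. SHARPNESS RESULTS

We first show that $o(m)$ cannot be replaced by $O(m)$ in Theorem 3.1. A control as rough as the drift can turn the singular damping into a shear, which preserves area.

**Theorem 5.1.** In the setting of Theorem 3.1, there are Markov controls $v:\mathbb R^2\to[-1,1]$ of modulus $O(m)$ whose closed loop equations have stationary weak solutions with cost arbitrarily close to $\rho^*$.

**Proof.** Fix $\eta\in(0,1)$. Let $h_\eta$ be a mollification of $h$ such that $k=h-h_\eta$ satisfies $|k|\le\eta$. Then $h_\eta$ is Lipschitz and nondecreasing, and $k$ has modulus $O(m)$. Replace the drift in (2.3) by

$$b_\eta(x,v)=a\big(x-(1-\eta)v\big)-ih_\eta(x_2).$$

The new problem satisfies (A1)–(A3) with the same $\Lambda$. Since $|b_\eta-b|\le7\eta$, its value is at most $\rho^*+7\Lambda\eta$. Apply Theorem 4.1 to it, with $K$ so large that $\kappa/K\le\eta$. Let $\bar v_K$ be the mean of $u_K$, and set

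$$v(x)=(1-\eta)\bar v_K(x)-k(x_2)/5 .$$

This control takes values in $[-1,1]$ and has modulus $O(m)$. Since $a/5=-1/5+i$,

$$b(x,v(x))=b_\eta(x,\bar v_K(x))+\beta(x),\qquad\beta(x)=(-k(x_2)/5,\ 0).$$

Mollifications $\beta_n$ of $\beta$ are Lipschitz, divergence free and bounded by $\eta$, and they converge uniformly to $\beta$. By Theorem 4.1 and Lemma 2.2, the equation with drift $b_\eta(x,\bar v_K(x))+\beta_n(x)$ has a solution $\nu_n$ of (2.4) with

$$-\int|x|\,d\nu_n\le\rho^*+9\Lambda\eta .$$

The second moments of $\nu_n$ are uniformly bounded. Any weak limit point therefore satisfies the same inequality, and solves (2.4) for the drift $b(x,v(x))$. Echeverría's theorem gives the required stationary solution. ∎

Next we show that the constant in Theorem 4.1 is best possible. The dynamics we use are of the linear type given as an example in [2, Section 2].

**Theorem 5.2.** Let $K>0$ and $0<\theta<1$. There is a planar problem satisfying (A1)–(A3) in which every Markov control of gain at most $K$ has cost at least $\rho^*+\theta\Lambda\kappa/K$ from every initial state.

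**Proof.** Let $V$ be the unit circle in $\mathbb C$. For $0<\delta<1$ and $\omega>0$, take

$$b(x,v)=(-1+i\omega)x+\frac{2v}K,\qquad\sigma_1(x)=\delta x,\qquad\sigma_2=0,\qquad c=-|x|.$$

Here $\alpha=2$, $\Lambda=1$ and $\kappa=2+\delta^2$. Under the control $v(t)=e^{i\omega t}$ we have $|EX(t)|\to2/K$, so $\rho^*\le-2/K$. Fix $\delta$ with $2-\delta\ge\theta(2+\delta^2)$. It suffices to show that, for large $\omega$, all controls of gain at most $K$ have cost at least $-\delta/K$ from all initial states.

Suppose this fails along a sequence $\omega_n\to\infty$, for controls with means $\bar v_n$. Lemma 2.2 gives solutions $\nu_n$ of (2.4) with uniformly bounded second moments and $\int|x|\,d\nu_n\ge\delta/K$. The fields $F_n(x)=-x+2\bar v_n(x)/K$ are $3$-Lipschitz and have divergence at most $0$. Along a subsequence, $F_n\to F$ locally uniformly and $\nu_n\to\nu$ weakly. Then $\operatorname{div}F\le0$ and $\int|x|\,d\nu\ge\delta/K$.

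Divide (2.4) by $\omega_n$ and pass to the limit. This gives $\int(ix)\cdot\nabla f\,d\nu=0$ for all test functions $f$, so $\nu$ is rotation invariant. Let $\lambda$ be the law of $|x|$ under $\nu$, restricted to $(0,\infty)$. Let $B(s)$ be the average of $F(x)\cdot x/|x|$ over the circle $|x|=s$. By the divergence theorem, $B\le0$.

For $\psi\in C_c^\infty(0,\infty)$, use the radial test function $f(x)=-\int_{|x|}^\infty\psi(s)\,ds$ in (2.4). The term containing $\omega_n$ vanishes, and in the limit

$$\int\Big(B(s)\psi(s)+\frac{\delta^2}2s^2\psi'(s)\Big)\lambda(ds)=0 .$$

Thus the measure $s^2\lambda$ has the nonpositive distributional derivative $2B\lambda/\delta^2$. It therefore has a nonincreasing density $p\ge0$. Since $\int_0^\infty s^{-2}p(s)\,ds\le1$, we must have $p=0$. So $\nu$ is the point mass at the origin, a contradiction. ∎

**Remark 5.1.** The exceptional set in Theorem 4.1 cannot be removed, even for affine dynamics. Take $h=0$ in (2.3). Then (A1)–(A3) hold, and the proof of (3.1) gives $\rho^*<-3$. For any Markov control, the intermediate value theorem gives $t\in[-1,1]$ with $\bar v(t,0)=t$. The constant path at $(t,0)$ solves the closed loop equation and has cost at least $-1$. Thus the optimality for all initial laws proved in [2] does not extend, even approximately, to continuous Markov controls.

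**Remark 5.2.** Theorem 5.1 concerns the example (2.3). For non-Lipschitz $m$, we do not know whether controls of modulus $O(m)$ suffice for every asymptotically flat problem with drift of modulus $m$.
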